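# State-space Models with Two Layer-wise Nonlinearities Represent Every Fading-Memory Operator Exactly

Claude

*Autonomous unpublished manuscript*

## Abstract

State-space models alternate linear filters with nonlinear maps that act at a single time. They are universal approximators, but the Kolmogorov–Arnold construction that proves this grows wider with the sequence length. We show that in continuous time the approximation can be replaced by an identity, valid for all time, with a fixed number of channels. A fixed filter, a fixed continuous map and a second fixed filter produce one scalar signal $v$. Every causal time-invariant fading-memory operator then equals a static term plus $\ell_1*\Phi_1(v)+\ell_2*\Phi_2(v)$, where the $\Phi_i$ are continuous functions of one variable and the $\ell_i$ are probability densities. The filters may have infinitely many states, but all their kernels have exponentially small tails, however slowly the target forgets. We also prove that two nonlinear layers and two output filters are necessary, and that no such theorem holds in discrete time.

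## 1 Introduction

A state-space model (SSM) [2] keeps memory and nonlinearity apart: linear filters carry information through time, and nonlinear maps act between them, one instant at a time. Wang and Xue [1] asked whether this separation costs expressive power. They proved universal approximation by reading Kolmogorov's superposition formula as a network in which the inner sum is a temporal convolution. They noted that the inner function can be reused for every target [1, Remark 3.4], but that the number of neurons grows linearly with the sequence length [1, Remark 3.7].

On an infinite horizon that construction would need infinitely many channels. This raises the analogue of Hilbert's thirteenth problem for sequence models. *Is every nonlinear operator with fading memory a finite superposition of linear filters and continuous functions of one variable?*

In this paper we prove that the answer is yes in continuous time. One diagram serves all targets, and it uses no feedback, clock or positional encoding. Our contributions are the following.

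1. We prove an exact representation theorem for fading-memory operators with any number of inputs. As in Kolmogorov's theorem, the inner part does not depend on the target.
2. We show that kernels with exponential tails can produce any fading memory exactly when the nonlinearities are only required to be continuous.
3. We show that the number of nonlinear layers and the number of output filters are optimal. In discrete time, the total number of channels must grow linearly with the sequence length at every depth.

## 2 Background

This section defines the targets and the models, and explains why Kolmogorov's formula does not extend directly.

### 2.1 Fading memory

An input is a measurable function $x:\mathbb R\to[-1,1]^d$. Its past at time $t$ is $x^t(s)=x(t-s)$, $s>0$. Let $X$ be the set of all pasts, with the weak* topology of $L^\infty$. It is compact and metrizable.

A **fading-memory operator** with values in a real Banach space $E$ is a map $x\mapsto y$ of the form
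$$y(t)=F(x^t),\qquad F\in C(X;E).$$
We write $\|F\|$ for the supremum norm. The **static response** $f:[-1,1]^d\to E$ is the restriction of $F$ to the set $X_0$ of constant pasts.

This class contains convolution with any integrable kernel. It also covers the scalar operators of Boyd and Chua [3] on bounded, uniformly Lipschitz inputs. Those pasts form a compact subset of $X$ on which the two topologies agree, so the functional extends to $X$ by Tietze's theorem.

Let $S_s\xi=\xi(s+\cdot)$ for $s\ge0$, so that $S_sx^t=x^{t-s}$. Translation is continuous in $L^1$, so $(s,\xi)\mapsto S_s\xi$ is continuous. Hence $s\mapsto G\circ S_s$ is norm-continuous for each $G\in C(X;E)$. For a finite signed measure $\mu$ on $[0,\infty)$, put
$$\mu*G=\int G\circ S_s\,d\mu(s),\qquad\text{so that}\quad \|\mu*G\|\le\|\mu\|\,\|G\|.$$
This is the usual temporal convolution of the signal $G(x^t)$. We identify integrable kernels with measures and write $e_\lambda(s)=\lambda e^{-\lambda s}$. Norm-continuity gives $e_\lambda*G\to G$ as $\lambda\to\infty$.

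### 2.2 State-space models

A stable linear layer $h'=Wh+Ux$, $y=Ch$, convolves its input with $Ce^{Ws}U$. Its *states* are the coordinates of $h$, and its *channels* are the coordinates of $y$. A multi-layer SSM places continuous position-wise maps between such layers and may have skip connections.

Finite sums $\sum_{n\ge1} c_ne^{-ns}$ are dense in $L^1(0,\infty)$. The operator-norm limits of linear layers with a fixed number of channels are therefore the convolutions with integrable kernels. We allow these limits as layers.

### 2.3 Kolmogorov–Arnold representation

**Theorem 2.1** (Kolmogorov [4]). *For every $n\ge 2$ there are continuous functions $\phi_{q,p}$ such that every $F\in C([0,1]^n)$ has the form*
$$F(x_1,\dots,x_n)=\sum_{q=0}^{2n}\Phi_q\Big(\sum_{p=1}^n\phi_{q,p}(x_p)\Big)$$
*with continuous $\Phi_q:\mathbb R\to\mathbb R$.*

No formula $F=\sum_{q\le N}\Phi_q(V_q)$ with fixed continuous $V_q$ can hold for all $F\in C(X)$. The map $(V_q)$ would have to be injective, whereas $X$ contains cubes of every dimension. We will replace the sum over $q$ by integrals over time.

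## 3 Main results

We first quantize a moving signal without changing its local averages. We use this to encode the past in a single number at most times. An iteration with two filters then removes the remaining error. The last two subsections treat memory and optimality.

The first linear layer is explicit and has $3d$ states. Put
$$g(t)=(e_1*e_1*e_1*x)(t),\qquad w(t)=g'(t),\qquad z=(g,w)\in\mathbb R^{2d}.$$
These are convolutions of $x$ with integrable kernels, so we also regard them as continuous functions on $X$. We have $g\in[-1,1]^d$, and each coordinate of $g^{(j)}$ is bounded by $2^j$ for $j\le3$. Thus $z(t)$ has a bounded Lipschitz derivative, uniformly in $x$. On the constant input $c$ we have $z=(c,0)$.

Let $\mathcal D$ be the space of smooth functions on $\mathbb R^{2d}$ with compact support in $\{w\ne0\}$. To measure errors that are small at most times, define
$$\|G\|_*=\sup_{\xi\in X}\int_0^1\|G(S_s\xi)\|\,ds$$
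for bounded Borel $G$. Directly from the definition,
$$\|G\circ S_r\|_*\le\|G\|_*\le\|G\|,\qquad \|e_\lambda*G\|\le\frac{\lambda}{1-e^{-\lambda}}\|G\|_*.\tag{1}$$

### 3.1 A position-wise map quantizes a moving signal

**Proposition 3.1.** *Let $\phi\in\mathcal D$ and $\Delta>0$. There are $Q_M\in\mathcal D$ such that*

1. *$\|Q_M-\phi\|_\infty\le d\Delta$;*
2. *$\|\mathbf 1_{\{Q_M(z)\notin\Delta\mathbb Z\}}\|_*\to0$ as $M\to\infty$;*
3. *$\|\kappa*(Q_M-\phi)(z)\|\to0$ as $M\to\infty$, for every $\kappa\in L^1(0,\infty)$.*

The proof is in Appendix A.1. A continuous quantizer has ramps between its levels, and an input could linger on a ramp. We prevent this by using $Mg$ as a dither. Wherever $w\neq0$, the signal's own motion drives it across the ramps.

### 3.2 One scalar channel encodes the past

Let $\mathcal P$ be the set of pairs $(\phi,k)$ in which $\phi$ belongs to the uniform closure of $\mathcal D$, and $k\ge0$ satisfies $\int_0^\infty e^sk(s)\,ds<\infty$. It is a complete metric space under the distance
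$$\|\phi-\tilde\phi\|_\infty+\int_0^\infty e^s|k-\tilde k|\,ds.$$
Each pair defines a scalar signal
$$v=k*\phi(z)\in C(X).\tag{2}$$
It vanishes on $X_0$ and depends continuously on the pair.

**Proposition 3.2.** *For all $(\phi,k)$ in a dense $G_\delta$ subset of $\mathcal P$, the following holds. For every Banach space $E$, every $G\in C(X;E)$ vanishing on $X_0$ and every $\epsilon>0$, there is a continuous $\Phi:\mathbb R\to E$ with*
$$\Phi(0)=0,\qquad\|\Phi\|_\infty\le\|G\|,\qquad\|G-\Phi(v)\|_*<\epsilon.$$

The proof is in Appendix A.2. The difficulty is to add information to $v$ by a small perturbation, although the signal already present would mask it. We perturb $k$ and $\phi$ together so that the old signal moves onto a fine lattice at most times. The new information is then stored in the offset from that lattice.

### 3.3 Exact representation by SSM

**Theorem 3.3.** *Fix $d\ge1$ and a pair $(\phi,k)$ as in Proposition 3.2, and define $v$ by (2). Let $F\in C(X;E)$ have static response $f$. Then there are bounded continuous functions $\Phi_1,\Phi_2:\mathbb R\to E$ and probability densities $\ell_1,\ell_2$ on $(0,\infty)$ such that*
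$$F(x^t)=f(g(t))+\sum_{i=1}^2\int_0^\infty\ell_i(s)\,\Phi_i\big(v(t-s)\big)\,ds\tag{3}$$
*for every input $x$ and every $t\in\mathbb R$. Moreover, $\int_0^\infty e^s\ell_i(s)\,ds<\infty$.*

Formula (3) has three linear layers, two position-wise layers, and a skip connection carrying $f(g)$.

The proof is in Appendix A.3. A filter can suppress the rare errors left by Proposition 3.2. Doing so makes the filter badly conditioned, so that correcting the remainder through it could require a large change of $\Phi$. We therefore make the next correction through the other filter, and alternate.

**Corollary 3.4.** *The following hold for real-valued targets.*

1. *Every fading-memory operator is a superposition of additions, convolutions with integrable kernels and continuous functions of one variable. The diagram depends only on $d$. For $d=1$, five convolutions and eighteen functions suffice.*
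2. *For any compact class of targets in $C(X)$, one pair $\ell_1,\ell_2$ serves the whole class. Only $f,\Phi_1,\Phi_2$ then depend on the target.*
3. *Suppose tokens $x_n\in[-1,1]^d$ are each held for one unit of time. For every function $H$ continuous in the product topology, the outputs $y_n=H(x_n,x_{n-1},\dots)$ are given by a formula (3) at integer times. The same $v$ serves every memory length, finite or infinite.*
4. *The target is a uniform limit of stable finite-state SSMs that all have the same channels and the same position-wise maps.*

The proof is in Appendix A.4.

### 3.4 Memory of the representation

Wang and Xue define the memory function as the size of the derivative of the step response. Their decay theorem [1, Theorem 3.13] concerns stable SSMs with Lipschitz activations. Formula (3) shows how much depends on that regularity.

**Corollary 3.5.** *Let $d=1$ and $\rho\in L^1(0,\infty)$. The operator $x\mapsto\rho*x$, whose memory function is $|\rho|$, agrees on all inputs with a model (3) in which every kernel $\kappa$ satisfies $\int e^{s/2}|\kappa(s)|\,ds<\infty$. If $\phi,f,\Phi_1,\Phi_2$ are all Hölder continuous, then $\int_t^\infty\rho$ decays exponentially.*

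The proof is in Appendix A.4. In particular, power-law memory is represented exactly, at the cost of a nonlinearity that is not Hölder.

### 3.5 Optimality of the representation

We take $d=1$ in this subsection. First, one nonlinear layer with boundedly many inputs is not even approximately universal.

**Proposition 3.6.** *Let $F(x^t)=\big(\int_0^{2\pi}g(t-s)^2ds\big)^2$. For every $N\ge1$ there is $\epsilon_N>0$ such that every model*
$$y=\sum_{j=1}^J\ell_j*\Phi_j(\kappa_1*x,\dots,\kappa_N*x)$$
*has uniform error at least $\epsilon_N$ on continuous inputs. Here $J$, the finite measures $\ell_j,\kappa_i$ and the continuous functions $\Phi_j$ are arbitrary.*

Next, no fixed inner part makes one output filter sufficient. Nor can integrable output kernels be fixed for all targets at once.

**Proposition 3.7.**

1. *For every $V\in C(X;\mathbb R^N)$, some linear target with zero static response is not of the form $\ell*\Phi(V)$ with $\ell$ a finite measure and $\Phi$ continuous.*
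2. *For all $\ell_1,\dots,\ell_N\in L^1$, some linear target with zero static response is not of the form $\sum_i\ell_i*G_i$ with $G_i\in C(X)$.*

Finally, consider discrete-time models that take one step per token:
$$c^l_t=\sum_{s=1}^tK^l_{t-s}\,\phi^l(x_s,c^1_s,\dots,c^{l-1}_s)\in\mathbb R^{m_l},\qquad \hat y_t=\phi^{L+1}(x_t,c^1_t,\dots,c^L_t).$$
The depth $L$, the matrices $K^l_j$ and the continuous maps $\phi^l$ are arbitrary.

**Proposition 3.8.** *For every $T\ge2$ there is a continuous target of $(x_1,\dots,x_T)\in[-1,1]^T$ on which every such model with $\sum_lm_l<T-1$ has uniform error at least $1$.*

The linear growth observed in [1] is therefore unavoidable in discrete time. These three propositions are proved in Appendices A.5–A.7.

## 4 Related Work

**State-space and block-oriented models.** The closest works are Wang and Xue [1], whose Kolmogorov–Arnold architecture we start from, and Boyd and Chua [3], who approximate fading-memory operators for all time by a filter bank and a polynomial readout. Later results of this kind include [13, 14, 15]. Palm [10] and Korenberg [11] use sums of filter–nonlinearity–filter branches; see the survey [12]. These are approximation theorems whose constructions grow with the accuracy or the horizon. Time multiplexing of a single neuron appears in [17, 18], where an external modulation supplies the timing. We know of no earlier exact representation of all fading-memory operators by a finite time-invariant diagram.

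**Superposition theorems.** Ostrand [7] extended Theorem 2.1 to finite-dimensional compact metric spaces. Sternfeld [8] showed that $2n+1$ terms are necessary in dimension $n\ge2$. Networks with a fixed number of neurons, such as those of [16], also have a size that grows with the input dimension. Our use of Baire category and staircase functions follows Hedberg [5] and Kahane [6].

**Other sources of the method.** Dithered quantization is classical [19]. Partitions whose boundaries are rarely visited come from topological dynamics [20, 21]. The Bebutov–Kakutani theorem [22] encodes suitable flows by the whole trajectory of a scalar observable, whereas Proposition 3.2 decodes from its current value. Building a filter from invertible factors is adapted from Cohen's factorization theorem [9]. Proposition 3.6 uses the annihilator method for ridge functions [23]. Proposition 3.8 is a standard Borsuk–Ulam argument [24] applied to table lookup; finite-precision bounds for related tasks appear in [25].

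## 5 Discussion

Table 1 compares the constructions for scalar inputs.

| Construction | Horizon | Channels entering the outer nonlinearity | Conclusion |
|---|---|---|---|
| Filter bank and readout [3] | infinite | grow with the accuracy | approximation |
| Kolmogorov–Arnold SSM [1] | $T$ steps | $2T+1$ | approximation |
| Volterra SSM [1] | finite | grow with the accuracy | approximation |
| Theorem 3.3 | infinite | one, beside the static term | identity |

*Table 1: Universal constructions from linear filters and position-wise maps.*

Kolmogorov's formula uses many inner functions so that most of them are informative at each point. Formula (3) uses one inner function that is informative at most times. In continuous time, any short interval offers infinitely many looks at almost the same past. In discrete time, the newest token is seen only once before the output is due, which is the obstruction in Proposition 3.8.

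## 6 Conclusion

In continuous time, separating linear memory from position-wise nonlinearity loses no fading-memory operator. Two nonlinear layers, one target-independent scalar signal and two output filters give an exact representation. It remains open how the regularity of the nonlinearities can be traded against the number of channels.

## A Proof

### A.1 Proof for Proposition 3.1

A partition of unity writes $\phi$ as a sum of $d$ smooth functions, the $p$-th with compact support in $\{w_p\neq0\}$. The three conclusions pass to sums. We may therefore assume that $\phi$ is supported in one such set, and prove the first conclusion with $\Delta$ in place of $d\Delta$.

For $M\ge3$, choose a smooth nondecreasing $\sigma_M$ with $\sigma_M(y+1)=\sigma_M(y)+1$ and $\sigma_M=0$ on $[0,1-1/M]$. Define
$$\theta_0=Mg_p,\qquad\theta_1=Mg_p+\phi/\Delta,\qquad Q_M=\Delta\,[\sigma_M(\theta_1)-\sigma_M(\theta_0)].$$
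Then $Q_M$ vanishes wherever $\phi$ does, so $Q_M\in\mathcal D$.

The function $q_M(y)=\sigma_M(y)-y$ is $1$-periodic and vanishes at $0$. Its oscillation is at most $1$, because $\sigma_M$ is monotone. Fix a smooth $0\le\chi\le1$ with compact support in $\{w_p\ne0\}$ and with $\chi=1$ on the support of $\phi$. Then
$$Q_M-\phi=\Delta\,\chi\,[q_M(\theta_1)-q_M(\theta_0)].\tag{4}$$
This proves the first conclusion.

Let $q$ be any continuous $1$-periodic function with $|q|\le1$ and mean $\bar q$. Let $\theta(t)=\theta_j(z(t))$ with $j\in\{0,1\}$. We claim that
$$\int_I\chi(z(t))\,[q(\theta(t))-\bar q]\,dt=O(1/M),\tag{5}$$
uniformly in $q$, in the input, and in intervals $I$ of length at most $1$.

Indeed, $\theta'=Mw_p+O(1)$, and $\theta'$ has Lipschitz constant $O(M)$. Near the support of $\chi$, the quantity $|w_p|$ is bounded below. For large $M$, the function $\chi(z(t))/\theta'(t)$, extended by zero, therefore has supremum and Lipschitz constant $O(1/M)$. The function $q-\bar q$ has a primitive $A$ with $|A|\le2$. The integrand in (5) equals $(\chi/\theta')\,(A\circ\theta)'$, and integration by parts proves the claim.

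Apply (5) with $q=q_M$ to both terms of (4). The means cancel, so $\int_I(Q_M-\phi)(z(t))\,dt=O(1/M)$. This gives the third conclusion for step functions $\kappa$. The general case follows from their density in $L^1$ and the first conclusion.

If $Q_M(z)\notin\Delta\mathbb Z$, then $\chi(z)=1$ and one of $\theta_0,\theta_1$ lies in $[1-1/M,1]+\mathbb Z$. Choose a continuous periodic $0\le q\le1$ that equals $1$ on this set and has mean at most $3/M$. By (5), the event occupies time $O(1/M)$ in any unit interval. This is the second conclusion. $\square$

### A.2 Proof for Proposition 3.2

**Lemma A.1.** *For $\psi\in\mathcal D$, $r\ge0$ and $\epsilon_0>0$, the set*
$$\mathcal U(\psi,r,\epsilon_0)=\{(\phi,k)\in\mathcal P:\ \|\psi(z\circ S_r)-\Phi(v)\|_*<\epsilon_0\text{ for some }\Phi\in C(\mathbb R)\}$$
*is open and dense.*

*Proof.* The set is open because $v$ depends continuously on $(\phi,k)$, and each $\Phi$ is uniformly continuous on bounded sets.

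For density, we may start from $\phi\in\mathcal D$ and a kernel $k$ that is positive almost everywhere on some $[0,T]$ and zero afterwards. Such pairs are dense in $\mathcal P$. Put $m=\int k$. Fix $\epsilon>0$ with $(1+4\|\psi\|_\infty)\epsilon<\epsilon_0$. Let $0<\eta<1$ and $\Delta=\eta^2$. We construct a member of $\mathcal U(\psi,r,\epsilon_0)$ within $O(\eta)$ of $(\phi,k)$.

For $b>0$, let $\Theta_b$ be a continuous $\Delta$-periodic function with $\Theta_b(y)=y/b$ for $|y|\le\Delta/3$.

**Step 1: store $\psi$ in the inner function.** By Proposition 3.1, choose $Q\in\mathcal D$ with
$$\|Q-\phi\|_\infty\le d\Delta,\qquad\|\mathbf 1_{\{Q(z)\notin\Delta\mathbb Z\}}\|_*\le\epsilon.$$
Choose $b_1>0$ with $b_1\|\psi\|_\infty\le\Delta/3$, and put $\phi_1=Q+b_1\psi\in\mathcal D$. Then
$$\Theta_{b_1}(\phi_1(z))=\psi(z)\quad\text{whenever }Q(z)\in\Delta\mathbb Z.\tag{6}$$

Choose $0<\gamma<1$ such that $|y-y'|\le2\gamma$ implies $|\Theta_{b_1}(y)-\Theta_{b_1}(y')|\le\epsilon$. Choose a probability density $\beta$ on $[r,r+1]$, concentrated near $r$, with
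$$\|\beta*\phi_1(z)-\phi_1(z\circ S_r)\|\le\gamma.\tag{7}$$
Choose $b_2>0$ with $b_2(\|\phi_1\|_\infty+1)\le\Delta/3$.

**Step 2: approximate the old signal by a finite sum.** Split $[0,T]$ into intervals $I_1,\dots,I_n$, each of $k$-mass $a=m/n$. Let $s_i$ be the $k$-barycentre of $I_i$, and put $k_n=a\sum_i\delta_{s_i}$.

The function $s\mapsto\phi_1(z(S_s\xi))$ has a Lipschitz derivative, uniformly in $\xi$. In its Taylor expansion at $s_i$, the linear term integrates to zero against $k$ on $I_i$. Hence
$$\|(k-k_n)*\phi_1(z)\|\le Ca\sum_i|I_i|^2\le CaT\max_i|I_i|,$$
with $C$ independent of $n$. Since $k>0$ almost everywhere on $[0,T]$, we have $\max_i|I_i|\to0$. Fix $n$ so large that
$$\|(k-k_n)*\phi_1(z)\|\le ab_2\gamma/3.\tag{8}$$

**Step 3: move the old signal onto a lattice.** Apply Proposition 3.1 to $(1+\eta)\phi_1$, and write $\tilde Q$ for the resulting function $Q_M$. Put
$$\tilde\phi=\frac{\tilde Q-\phi_1}{\eta},\qquad\text{so that}\qquad\tilde\phi-\phi_1=\frac{\tilde Q-(1+\eta)\phi_1}{\eta}.$$
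Then $\|\tilde\phi-\phi_1\|_\infty\le d\eta$. Fix $M$ so large that
$$\|(k+ab_2\beta)*(\tilde\phi-\phi_1)(z)\|\le ab_2\gamma/3,\qquad\|\mathbf 1_{\{\tilde Q(z)\notin\Delta\mathbb Z\}}\|_*\le\epsilon/n.\tag{9}$$

Now spread each atom of $k_n$ over a short interval. This gives a nonnegative kernel $k^\sharp$ of mass $m$, supported in $[0,T+1]$, with
$$\eta\,\|(k^\sharp-k_n)*\tilde\phi(z)\|\le ab_2\gamma/3.\tag{10}$$
Put $\tilde k=k+ab_2\beta+\eta k^\sharp$. Then $(\tilde\phi,\tilde k)\in\mathcal P$, and its distance from $(\phi,k)$ is at most
$$(2d+1)\eta+m\eta\,(e^{r+1}+e^{T+1}).$$

**Step 4: decode.** Let $\tilde v=\tilde k*\tilde\phi(z)$. By the definition of $\tilde\phi$,
$$\eta\,k_n*\tilde\phi(z)=k_n*\tilde Q(z)-k_n*\phi_1(z).$$
Combining this identity with (8), (9) and (10) gives
$$\Big\|\frac{\tilde v}{a}-\sum_{i=1}^n\tilde Q(z\circ S_{s_i})-b_2\,\beta*\phi_1(z)\Big\|\le b_2\gamma.\tag{11}$$

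Let $B\subset X$ be the set where $Q(z\circ S_r)$ or some $\tilde Q(z\circ S_{s_i})$ lies outside $\Delta\mathbb Z$. By (1), Step 1 and (9), we have $\|\mathbf 1_B\|_*\le2\epsilon$.

Outside $B$, the sum in (11) lies in $\Delta\mathbb Z$, and $\tilde v/a$ differs from it by at most $\Delta/3$. By (7) and (11), $\Theta_{b_2}(\tilde v/a)$ is therefore within $2\gamma$ of $\phi_1(z\circ S_r)$. By (6), $\Theta_{b_1}(\Theta_{b_2}(\tilde v/a))$ is within $\epsilon$ of $\psi(z\circ S_r)$.

Let $\Phi(y)$ be $\Theta_{b_1}(\Theta_{b_2}(y/a))$ truncated to $[-\|\psi\|_\infty,\|\psi\|_\infty]$. Then
$$\|\psi(z\circ S_r)-\Phi(\tilde v)\|_*\le\epsilon+4\|\psi\|_\infty\epsilon<\epsilon_0.$$
Since $\eta$ was arbitrary, the set is dense. $\square$

**Lemma A.2.** *The functions $\psi(z\circ S_r)$, with $\psi\in\mathcal D$ and $r\ge0$, separate any two distinct pasts that are not both constant.*

*Proof.* Suppose they all agree on two pasts, with trajectories $(g,w)$ and $(\tilde g,\tilde w)$ for $t\le0$. At each time, either the two points coincide or $w=\tilde w=0$. Hence $w=\tilde w$ throughout, and $g-\tilde g$ is constant.

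If $w\ne0$ at some time, then $g=\tilde g$ at that time and so at all times. The pasts are then equal, because $x=(1+d/dt)^3g$. Otherwise $g$ and $\tilde g$ are constant, and the same identity shows that both pasts are constant. $\square$

*Proof of the proposition.* Intersect the sets $\mathcal U(\psi,r,1/j)$ over $\psi$ in a countable uniformly dense subset of $\mathcal D$, rational $r\ge0$ and integers $j\ge1$. By Lemma A.1 and Baire's theorem, the intersection is a dense $G_\delta$ set. Fix a pair in it.

Let $\mathcal A$ be the set of real $G\in C(X)$ that are $\|\cdot\|_*$-limits of continuous functions of $v$. It is a uniformly closed linear space containing the constants. By truncation, the approximants to $G$ can be bounded by $\|G\|$, so $\mathcal A$ is closed under products. By the choice of the pair and by closedness, it contains every $\psi(z\circ S_r)$. Lemma A.2 and the Stone–Weierstrass theorem, applied on $X$ with $X_0$ collapsed to a point, show that $\mathcal A$ contains every continuous real function that is constant on $X_0$.

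Now let $G\in C(X;E)$ vanish on $X_0$. A fine partition of unity $(\pi_j)$ on the compact set $G(X)$ approximates $G$ uniformly by a finite sum $\sum_j(\pi_j\circ G)\,y_j$ with $y_j\in E$. Each $\pi_j\circ G$ lies in $\mathcal A$. So there is a continuous $\Phi:\mathbb R\to E$ with $\|G-\Phi(v)\|_*<\epsilon/4$.

Evaluating on a constant past gives $\|\Phi(0)\|<\epsilon/4$. Subtract $\Phi(0)$, and compose with the radial retraction onto the ball of radius $\|G\|$. This retraction is $2$-Lipschitz and fixes $0$ and all values of $G$. The resulting function has the three required properties. $\square$

### A.3 Proof for Theorem 3.3

Let $Y$ be the space of functions in $C(X;E)$ that vanish on $X_0$. It is closed under convolution and contains $F_0=F-f(g)$.

For $0<\alpha<1$ and $\lambda>0$, consider the probability measure
$$\mu_{\alpha,\lambda}=\alpha\delta_0+(1-\alpha)e_\lambda.$$
Its Laplace transform is $(\alpha\zeta+\lambda)/(\zeta+\lambda)$. It therefore has the convolution inverse $\alpha^{-1}\delta_0+(1-\alpha^{-1})e_{\lambda/\alpha}$, a finite measure on $[0,\infty)$.

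**The iteration.** We maintain two invertible probability measures $\ell_1,\ell_2$ and two bounded continuous functions $\Phi_1,\Phi_2$ vanishing at $0$. Initially $\ell_i=\delta_0$ and $\Phi_i=0$. The residual after step $n$ is
$$r_n=F_0-\ell_1*\Phi_1(v)-\ell_2*\Phi_2(v)\in Y.$$

At step $n\ge1$, let $(i,j)=(1,2)$ if $n$ is odd and $(i,j)=(2,1)$ if $n$ is even. Using the current measures and functions, put
$$R_n=\ell_i^{-1}*r_{n-1}\in Y,\qquad A=\Phi_i(v)+R_n,\qquad\epsilon_n=2^{-n}/\|\ell_j^{-1}\|\le2^{-n}.$$
Make the following choices in order.

- Choose $\lambda_n\ge2^{n+1}$ with $\|A-e_{\lambda_n}*A\|\le\epsilon_n/3$.
- Choose $0<\alpha_n\le1/2$ with $2\alpha_n\|R_n\|\le\epsilon_n/3$.
- By Proposition 3.2 and (1), choose a continuous $\Psi_n$ with $\Psi_n(0)=0$, $\|\Psi_n\|_\infty\le\|R_n\|$ and $\|e_{\lambda_n}*(R_n-\Psi_n(v))\|\le\epsilon_n/3$.

Write $\mu_n=\mu_{\alpha_n,\lambda_n}$. Replace $\ell_i$ by $\ell_i*\mu_n$ and $\Phi_i$ by $\Phi_i+\Psi_n$. In terms of the old $\ell_i$, the new residual is
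$$r_n=\ell_i*\big[(A-\mu_n*A)+\mu_n*(R_n-\Psi_n(v))\big].$$
The three choices give $\|r_n\|\le\epsilon_n$. The measure $\ell_j$ was not changed in this step, so
$$\|\Psi_{n+1}\|_\infty\le\|R_{n+1}\|\le\|\ell_j^{-1}\|\,\|r_n\|\le2^{-n}.$$
Hence both functions $\Phi_i$ converge uniformly to bounded continuous limits.

**The limiting filters.** Let $\tau_n$ be independent random variables with laws $\mu_n$. At each stage, $\ell_1$ is the law of a partial sum over odd $n$, and $\ell_2$ is the law of a partial sum over even $n$. We have
$$\mathbb E\,e^{\tau_n}\le\frac{\lambda_n}{\lambda_n-1}\le1+2^{-n}.$$
The two infinite sums $\tau^{(1)},\tau^{(2)}$ therefore satisfy $\mathbb E\,e^{\tau^{(i)}}<\infty$. In particular they are finite almost surely.

Conditioned on $\tau_n\neq0$, the variable $\tau_n$ is exponential and independent of the others, so the sum containing it has a density. Since $\alpha_n\le1/2$, each sum almost surely has a nonzero term. A union bound over $n$ shows that $\tau^{(i)}$ lies in any given Lebesgue null set with probability zero. Let the final $\ell_i$ be its density.

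For each $G\in C(X;E)$, the map $s\mapsto G\circ S_s$ is bounded and norm-continuous. By dominated convergence, convolving $G$ with the laws of the partial sums converges in norm to $\ell_i*G$. All these convolutions have norm at most $1$, the functions $\Phi_i$ converge uniformly, and $r_n\to0$. Passing to the limit gives $F_0=\ell_1*\Phi_1(v)+\ell_2*\Phi_2(v)$, which is (3). $\square$

### A.4 Proof for Corollaries 3.4 and 3.5

*Corollary 3.4.*

1. Apply Theorem 2.1 to $\phi$ on a cube containing the range of $z$, and to $f$ if $d\ge2$. For $d=1$, the map $\phi$ needs ten inner and five outer functions, and $f,\Phi_1,\Phi_2$ add three more. Two convolutions produce $g$ and $w$, and the others have kernels $k,\ell_1,\ell_2$.
2. Let $\mathcal C\subset C(X)$ be compact, and take $E=C(\mathcal C)$. The map sending $\xi$ to the evaluation $F\mapsto F(\xi)$ is continuous from $X$ to $E$, by equicontinuity of $\mathcal C$. Apply Theorem 3.3 to this map and evaluate at each $F\in\mathcal C$.
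3. Hold $x_n$ on $(n-1,n]$, and apply Theorem 3.3 to $F(\xi)=H\big(\int_0^1\xi,\int_1^2\xi,\dots\big)$. This functional is continuous on $X$.
4. The right side of (3) is continuous in $(k,\ell_1,\ell_2)\in(L^1)^3$, because the $\Phi_i$ are uniformly continuous on bounded sets. Approximate these kernels by finite sums $\sum_nc_ne^{-ns}$. $\square$

*Corollary 3.5.* The first statement follows from Theorem 3.3, since the kernels producing $g$ and $w$ are polynomials times $e^{-s}$.

For the second, say that a signal $u$ has rate $c$ if $|u(t)-u_\infty|\le Ce^{-ct}$ for all real $t$ and some constants $u_\infty,C$. The step input has rate $1/2$. Each convolution in (3) preserves any rate $0<c\le1/2$. A Hölder map of exponent $\alpha$ turns a bounded signal of rate $c$ into one of rate $\alpha c$. Hence the step response $\int_0^t\rho$ has a positive rate. $\square$

### A.5 Proof for Proposition 3.6

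Put $n=N(N+1)$, and restrict the inputs to real trigonometric polynomials of degree at most $n$. On this space, $\int_0^{2\pi}g^2$ is a positive definite quadratic form. Choose linear coordinates $u\in\mathbb R^{2n+1}$ in which the target is $|u|^4$. Fix a small ball about $0$ on which $|x|\le1$.

We have $\big((\kappa_i*x)(-s)\big)_{i\le N}=A(s)u$, where the entries of $A(s)$ are trigonometric polynomials of degree at most $n$. Consider the condition
$$A(s)\,B\,A(s)^\top=0\quad\text{for all }s$$
on a symmetric matrix $B$. It imposes at most $n(4n+1)/2$ linear equations on $(2n+1)(n+1)$ unknowns. It therefore has a solution with $\|B\|=1$.

Let $D_B=\sum_{p,q}B_{pq}\partial_p\partial_q$. By the chain rule, $D_B$ annihilates $u\mapsto\Phi(A(s)u)$ for smooth $\Phi$. By approximation, the same holds in the sense of distributions for continuous $\Phi$. Integrating in $s$ shows that $D_B$ annihilates the model output $\hat y(u)$ at time $0$.

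On the other hand,
$$P_B(u):=D_B|u|^4=4\operatorname{tr}(B)|u|^2+8u^\top Bu$$
is nonzero. Otherwise $2B=-\operatorname{tr}(B)I$, and taking traces gives $B=0$.

Fix a nonzero smooth $\chi\ge0$ supported in the ball. Integration by parts gives
$$\int\big(|u|^4-\hat y(u)\big)\,D_B(\chi P_B)\,du=\int\chi P_B^2\,du.$$
On the compact set of symmetric $B$ with $\|B\|=1$, the right side has a positive lower bound and $\|D_B(\chi P_B)\|_{L^1}$ has a finite upper bound. Their ratio depends only on $N$ and bounds the uniform error from below. $\square$

### A.6 Proof for Proposition 3.7

Write $\hat\mu(\omega)=\int e^{-i\omega s}d\mu(s)$ and $x_\omega(t)=\cos\omega t$.

**A family of targets.** Let $\nu(\omega)\ge0$ tend to $0$ as $\omega\to\infty$. Choose positive odd multiples $\omega_n$ of $\pi$ with $\nu(\omega_n)\le4^{-n}$. Put
$$\kappa=(\delta_0-e_1)*\sum_{n\ge1}2^{-n}e_{\omega_n}\in L^1,\qquad\hat\kappa(\omega)=\frac{i\omega}{1+i\omega}\sum_{n\ge1}\frac{2^{-n}\omega_n}{\omega_n+i\omega}.$$
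The target $\kappa*x$ has zero static response. Every term of the last sum has positive real part. Thus $\hat\kappa(\omega)\ne0$ for $\omega\ne0$, and $|\hat\kappa(\omega_n)|\ge2^{-n-2}$. In particular,
$$|\hat\kappa(\omega_n)|\ \text{ is not }\ O(\nu(\omega_n)).\tag{12}$$

**Part 2.** Take $\nu=\sum_i|\hat\ell_i|$, which tends to $0$ by the Riemann–Lebesgue lemma. Suppose $\kappa*x=\sum_i\ell_i*G_i$. Comparing Fourier coefficients on the input $x_\omega$ gives $|\hat\kappa(\omega)|/2\le\nu(\omega)\max_i\|G_i\|$. This contradicts (12).

**Part 1.** Let $\mathcal L$ be the space of affine functions in $C(X)$ that vanish at $0$ and are constant on the fibres of $(V,V\circ S_1)$. Its members are restrictions of linear functionals.

We claim that $\dim\mathcal L\le2N$. Otherwise some $2N+1$ of its members are jointly injective on a $(2N+1)$-dimensional subspace of $L^\infty$. On a small sphere in that subspace, the Borsuk–Ulam theorem gives $\xi$ and $-\xi$ in the same fibre. All members of $\mathcal L$ then vanish at $\xi$, a contradiction.

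Let $(L_j)$ be a basis of $\mathcal L$, and take $\nu(\omega)=\sum_j\sup_t|L_j(x_\omega^t)|$. This tends to $0$, because $x_\omega^t\to0$ in $X$ uniformly in $t$.

Suppose $\kappa*x=\ell*G$ with $G=\Phi(V)$. For an input of period $P$, the Fourier coefficients of the continuous periodic signal $G(x^t)$ satisfy
$$\hat\ell(\omega)\,\hat G(\omega)=\hat\kappa(\omega)\,\hat x(\omega),\qquad\omega\in(2\pi/P)\mathbb Z.$$
The inputs $x_\omega$ show that $\hat\ell(\omega)\ne0$ for $\omega\ne0$. Put $L=G-G\circ S_1$. The signal $L(x^t)$ has mean zero, and its other coefficients are
$$(1-e^{-i\omega})\,\hat\kappa(\omega)\,\hat x(\omega)/\hat\ell(\omega).$$
So $L$ is affine on the $P$-periodic pasts and vanishes at $0$.

Periodizing the first $P$ units of a past is a linear operation, and the result converges in $X$ to that past as $P\to\infty$. Hence $L$ is affine on $X$, and $L\in\mathcal L$. The input $x_{\omega_n}$ now gives
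$$|\hat\kappa(\omega_n)|\le\|\ell\|\sup_t|L(x_{\omega_n}^t)|=O(\nu(\omega_n)),$$
which contradicts (12). $\square$

### A.7 Proof for Proposition 3.8

Choose distinct $a_1,\dots,a_{T-1}\in[-1,1]$ and continuous functions $b_j$ with $b_j(a_i)=\delta_{ij}$. Let the target be $y_T=\sum_{j<T}x_jb_j(x_T)$.

Collect, over all layers, the parts of the sums defining $c^l_T$ that come from times $s<T$. This gives a continuous function of $(x_1,\dots,x_{T-1})$ with $\sum_lm_l\le T-2$ coordinates. By induction over the layers, this function and $x_T$ together determine $\hat y_T$.

By the Borsuk–Ulam theorem, it takes the same value at two opposite points $\pm\xi$ of the boundary of $[-1,1]^{T-1}$. Choose $j$ with $|\xi_j|=1$, and set $x_T=a_j$. The model gives the same output on the two inputs, while the target values differ by $2$. $\square$

## B Limitations

Theorem 3.3 is an existence result. The inner pair comes from a category argument, and we give no modulus of continuity for the nonlinearities. We claim no approximation rate, robustness to noise or advantage in training.

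The theorem bounds the number of channels, while the number of linear states is infinite. Exactness forces this. For a stable model with $N$ states in total, the Borsuk–Ulam theorem gives two distinct pasts with the same state. The future outputs of the linear target with kernel $(1+s)^{-2}$ distinguish any two pasts, by uniqueness of the Stieltjes transform.

The map $\phi$ has $2d$ arguments, so reducing it to functions of one variable adds a position-wise layer. The counts in the first part of Corollary 3.4 are not claimed to be minimal.
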